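# A Short Proof of the Reach and Bound Error Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Reach and Bound algorithm of Bailey, Smith, and Alden searches an acyclic network with nonnegative arc costs and nonincreasing optimal costs-to-go. It returns a feasible path whose error is at most the sum of the label gaps accepted during pruning, and hence at most the sum of the pruning tolerances. We prove this guarantee by iterating one inequality in the original network. The proof needs no auxiliary lemma, pruned subnetwork, or estimate of optimal costs to intermediate nodes. The same inequality gives the bound for a single pruning step and covers the application to capacity expansion.

**Keywords:** Dynamic Programming Networks, Shortest Path Problem, Pruning, Error Bounds

## 1 Introduction

We give a short proof of the main result of Bailey, Smith, and Alden [1], the error guarantee for Reach and Bound on acyclic networks with nonincreasing optimal costs-to-go. The idea is to make one optimal move from an expanded node and then round up to the first node that the algorithm selected. Rounding up does not increase the cost-to-go, and the selection rule limits the increase in the label. Repeating this move leads to the destination and proves the bound. Section 3 contains the proof, and Section 4 applies it to capacity expansion.

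## 2 Node Pruning

Let $\mathcal N$ be a network with nodes $0,1,\ldots,n$, where $n\ge 1$, in which every arc $(i,j)$ satisfies $i<j$ and has a cost $c_{ij}\ge 0$. Write $succ(i)$ for the set of successors of $i$ and $l(P)$ for the length of a path $P$. A path from $0$ to $n$ is *feasible*, and we assume throughout that one exists. We use two quantities.

- $g(i)$ is the length of a shortest path from $i$ to $n$ in $\mathcal N$, called the *optimal cost-to-go*. It is infinite if there is no such path.
- $f^*=g(0)$ is the optimal cost.

Thus $g(n)=0$, and for $i<n$,

$$g(i)=\min_{j\in succ(i)}\{c_{ij}+g(j)\}. \tag{1}$$

A forward algorithm *prunes* a node when it discards the node without examining its outgoing arcs. Pruning without error goes back to Gilmore and Gomory [3]. Denardo and Fox [2] studied it in combination with reaching, and Smith [7] used it for capacity expansion. Bailey, Smith, and Alden [1] allowed an error at each pruning step, and both the algorithm and the guarantee treated here are theirs. Their analysis first bounds the optimal cost to every later node of the current subnetwork, by an induction on the nodes with two cases (their Lemma 1). It then verifies an $\varepsilon$-pruning condition (Proposition 1), shows that a suitable path survives (Proposition 2), and replaces the tolerance by the observed label gap (Lemma 2). We know of no other proof of their guarantee.

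The ingredients of our argument have classical precedents. Hart, Nilsson, and Raphael [5] analyzed $A^*$ by keeping track of an open node on an optimal path, which is the model for our use of label plus cost-to-go. Replacing a discarded state by a retained one that is nearly as good underlies the trimming analyses of Ibarra and Kim [6] and Woeginger [8]. Goldin and Salzman [4] use related reasoning for approximate bi-criteria search. Our contribution is to show that, for Reach and Bound, applying this replacement to one optimal successor at a time is the whole proof.

## 3 Reach and Bound

Throughout this section we make the monotonicity assumption of [1].

**(A1)** If $i<j$, then $g(j)\le g(i)$.

### 3.1 Reach and Bound Algorithm

The algorithm keeps a label $v_j$ for each node, where $v_j=\infty$ means that $j$ has not been generated. The tolerances $\varepsilon_1,\varepsilon_2,\ldots$ are nonnegative reals, fixed in advance or chosen during the run.

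**Reach and Bound Algorithm** [1]

1. Start with $i=0$, $s_0=0$, $v_0=0$, and $v_j=\infty$ for $j>0$.
2. *Expand* $s_i$: replace $v_j$ by $\min\{v_j,\,v_{s_i}+c_{s_i,j}\}$ for every $j\in succ(s_i)$.
3. Compute $\mu=\min_{j>s_i}v_j$. *Select* as $s_{i+1}$ the largest node $j>s_i$ with $v_j\le\mu+\varepsilon_{i+1}$, and record the *gap* $\delta_{i+1}=v_{s_{i+1}}-\mu$.
4. Increase $i$ by one. Stop if $s_i=n$, and otherwise return to Step 2.

The nodes strictly between $s_i$ and $s_{i+1}$ are pruned. By Step 3, $0\le\delta_k\le\varepsilon_k$; in the notation of [1], $\delta_k=v_{s_k}-v_{m_k}$. Labels never increase. Since arcs point forward, the label of a node does not change after the node is selected, so $v_{s_k}$ always denotes this final value.

#### 3.1.1 Bounding the Total Error

The following theorem combines the guarantee at the end of Section 3.1.1 of [1] with its refinement in Section 3.1.2 of that paper.

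**Theorem 1** *Under assumption A1,* Reach and Bound *stops at some* $s_p=n$ *with a feasible path of length*

$$v_n\;\le\; f^*+\sum_{k=1}^{p}\delta_k\;\le\; f^*+\sum_{k=1}^{p}\varepsilon_k .$$

**Proof.** Since $g(s_i)\le g(0)<\infty$, each $s_i<n$ has a successor, so Step 3 always selects a later node with a finite label. The run therefore ends at $n$. By Step 2, every finite label $v_j$ is the length of a path from $0$ to $j$, so $v_n$ is the length of a feasible path.

For $j\in succ(s_i)$, let $k>i$ be the index with $s_{k-1}<j\le s_k$. When $s_k$ was selected, $s_i$ had already been expanded, so $j$ entered the minimum in Step 3 with a label of at most $v_{s_i}+c_{s_i,j}$. Hence $v_{s_k}\le v_{s_i}+c_{s_i,j}+\delta_k$. Adding $g(s_k)\le g(j)$, which holds by A1, gives

$$v_{s_k}+g(s_k)\;\le\; v_{s_i}+c_{s_i,j}+g(j)+\delta_k. \tag{2}$$

By (1), we may choose $j$ so that the right side equals $v_{s_i}+g(s_i)+\delta_k$. Thus from any $s_i<n$ we can jump to a later $s_k$ while increasing $v+g$ by at most $\delta_k$. Start at node $0$, where $v+g=f^*$, and jump until reaching $n$, where $v+g=v_n$. No index $k$ occurs twice, and $0\le\delta_k\le\varepsilon_k$, so both bounds follow. □

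#### 3.1.2 Error Bound Updating

The proof of the guarantee is now complete. Bailey, Smith, and Alden also bound the loss at each individual pruning step, and this too follows from (2). Let $\mathcal N_k$ be the network obtained from $\mathcal N$ by deleting the unselected nodes below $s_k$, so that $\mathcal N_0=\mathcal N$. Let $f^*(\mathcal N_k)$ be its optimal cost.

**Proposition 1** *Under assumption A1, for* $1\le k\le p$, *every feasible path* $P$ *in* $\mathcal N_{k-1}$ *that does not lie in* $\mathcal N_k$ *satisfies*

$$f^*(\mathcal N_k)\;\le\; v_{s_k}+g(s_k)\;\le\; l(P)+\delta_k .$$

*Consequently,* $f^*(\mathcal N_k)\le f^*(\mathcal N_{k-1})+\delta_k$ *and* $f^*(\mathcal N_k)\le f^*+\delta_1+\cdots+\delta_k$.

**Proof.** The path that produced the label $v_{s_k}$ uses only selected nodes. Continuing optimally from $s_k$ gives a feasible path in $\mathcal N_k$, which proves the first inequality.

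Let $j$ be the first node of $P$ with $s_{k-1}<j<s_k$. All earlier nodes of $P$ are selected; call the last of them $s_i$. By Step 2, each arc $(a,b)$ between selected nodes satisfies $v_b\le v_a+c_{ab}$. Summing along $P$ up to $s_i$ shows that this part of $P$ has length at least $v_{s_i}$. Hence $l(P)\ge v_{s_i}+c_{s_i,j}+g(j)$, and (2) gives the second inequality.

An optimal path of $\mathcal N_{k-1}$ either lies in $\mathcal N_k$ or can be taken as $P$. This gives the one-step bound, and summing the one-step bounds gives the last claim. □

The proof of Theorem 1 charges a gap only when a jump lands at the corresponding node. When arc costs are positive, counting the jumps gives a bound that does not depend on the number of iterations.

**Corollary 1** *Under assumption A1, if every arc costs at least* $c>0$ *and every tolerance is at most* $\varepsilon$, *then* $v_n\le(1+\varepsilon/c)f^*$.

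**Proof.** Each jump in the proof of Theorem 1 satisfies

$$g(s_k)\le g(j)=g(s_i)-c_{s_i,j}\le g(s_i)-c.$$

Since $g$ falls from $f^*$ to $0$, there are at most $f^*/c$ jumps. Each increases $v+g$ by at most $\varepsilon$. □

## 4 Application to Single Location Capacity Expansion

In the model of [1, 7], the additional demand at time $t$ is $D_0(e^{dt}-1)$, where $D_0,d>0$. There are finitely many facility types $l$, each with a cost $F_l>0$ and an integer capacity $X_l>0$. Costs are discounted at a rate $r\ge0$, and demand must be met up to a horizon $t^*>0$.

We index nodes by the capacity $x$ added so far. This capacity runs out at time $t(x)=d^{-1}\ln(1+x/D_0)$, which increases with $x$. Node $x$ is *terminal* if $t(x)\ge t^*$. Otherwise it has, for each $l$, an arc to $x+X_l$ of cost $F_le^{-rt(x)}$. Only finitely many nodes are reachable from $0$. Let $g(x)$ be the least cost of reaching a terminal node from $x$.

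To verify A1, let $x<y$. Apply an optimal facility sequence for $x$ starting from $y$, and stop as soon as a terminal node is reached. No additional facility is needed, and each facility used is installed later and therefore costs no more. Hence $g(y)\le g(x)$.

For this model the algorithm stops at the first terminal node $s_p$ that it selects. The only new possibility in the proof of Theorem 1 is a successor $j>s_p$, and in that case we take $k=p$. Node $j$ entered the minimum when $s_p$ was selected, and $g(s_p)=g(j)=0$, so (2) still holds. The resulting installation plan therefore costs at most $g(0)+\sum_{k=1}^p\delta_k$.

## 5 Conclusions

For acyclic networks with nonincreasing optimal costs-to-go, the Reach and Bound guarantee follows by iterating inequality (2), which is the sum of the selection rule and assumption A1. The bounds in terms of tolerances and observed gaps are obtained together, and the bound for each pruning step comes from the same inequality.

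## References

[1] M. Bailey, R. Smith, and J. Alden, A reach and bound algorithm for acyclic dynamic programming networks, Manuscript, June 18, 2007.

[2] E. Denardo and B. Fox, Shortest-route methods: 1. Reaching, pruning, and buckets, Oper Res 27 (1979), 161–186.

[3] P. Gilmore and R. Gomory, The theory and computation of knapsack functions, Oper Res 14 (1966), 1045–1074.

[4] B. Goldin and O. Salzman, Approximate bi-criteria search by efficient representation of subsets of the Pareto-optimal frontier, arXiv:2006.10302, 2020.

[5] P. Hart, N. Nilsson, and B. Raphael, A formal basis for the heuristic determination of minimum cost paths, IEEE Trans Syst Sci Cybernetics 4 (1968), 100–107.

[6] O. Ibarra and C. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, J ACM 22 (1975), 463–468.

[7] R. Smith, Turnpike results for single location capacity expansion, Manage Sci 25 (1979), 474–484.

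[8] G. Woeginger, When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?, INFORMS J Comput 12 (2000), 57–74.
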